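# Sharp Approximation Thresholds for Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Woodruff and Zhong showed that if an entrywise loss $g$ is approximately monotone and has an approximate triangle inequality, then $O(k\log d)$ columns of an $n\times d$ matrix fit it within a $\mathrm{poly}(k)$ factor of the best rank-$k$ cost. We determine how far this factor can be lowered when $k$ is fixed and $d$ grows. Every nonzero loss $g\ge0$ with $g(0)=0$ has a threshold, possibly infinite. Any larger ratio is reached with $O(\log d)$ columns, and any smaller ratio requires $\Omega(d)$ columns in the worst case.

We compute the threshold for every loss in their table of examples, with lower bounds on square matrices. For convex losses with their two properties it does not depend on $k$, and equals the best constant in $\mathbf E\,g(\xi-\mathbf E\xi)\le C\,\mathbf E\,g(\xi)$. In particular, it is exactly $2$ for the Huber and $\ell_1$ losses. For the Tukey, Cauchy and Geman–McClure losses it is exactly $k+1$. Among continuous losses with the two properties, only multiples of $x^2$ allow ratio $1+\epsilon$ for every $\epsilon>0$ with sublinearly many columns. Finally, for $\ell_1$ and fixed $k\ge2$, ratio exactly $2$ takes $\Theta(d^{(k-1)/(k+1)})$ columns. The constants in our upper bounds grow at least exponentially with $k$.

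## 1 Introduction

Column subset selection approximates a matrix by linear combinations of a few of its own columns. Under the squared Frobenius norm, this restriction costs almost nothing: $O(k/\epsilon)$ columns come within a factor $1+\epsilon$ of the best rank-$k$ matrix [BDM11].

For data with outliers, the square is usually replaced by a robust loss $g$, applied to each entry of the error. Song, Woodruff and Zhong [SWZ19a] introduced column subset selection in this generality. Their algorithm selects $O(k\log d)$ columns whenever $g$ is approximately monotone and has an approximate triangle inequality. Given a constant-factor regression solver, its ratio is $O(k^2\log k)$ for the Huber, Tukey and Cauchy losses. For the Huber loss, the ratio has since been improved to $O(k)$ [WY23, BMV23].

These bounds leave open the best ratio for a given rank, even for $k=1$. For the Huber loss, a constant ratio needs $\Omega(\sqrt{\log d})$ columns [SWZ19a], which is less than the algorithms use. For $\ell_1$, there are matrices on which $\mathrm{poly}(k)$ columns lose a factor $k^{1/2-\gamma}$, for any constant $\gamma>0$ [SWZ17]. Those matrices have size $\mathrm{poly}(k)$, so they say nothing about $d\to\infty$. In that limit, $d^{o(1)}$ columns are known to lose a factor $1.002$ for $\ell_1$ [SWZ19b].

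**Question 1.1.** *Given a loss $g$ and a rank $k$, what is the best ratio achievable with $O(\log d)$ columns? Does it improve if we allow any sublinear number of columns?*

**Notation.** A *loss* is a function $g:\mathbb R\to\mathbb R_{\ge0}$ with $g(0)=0$ that is not identically zero. We write $\|M\|_g$ for the sum of $g$ over the entries of $M$. For $A\in\mathbb R^{n\times d}$, let $A_j$ be column $j$, and let $A_S$ consist of the columns in $S\subseteq[d]$. Put
$$r_j(S)=\inf_x\|A_j-A_Sx\|_g,\qquad \mathrm{cost}(A,S)=\sum_j r_j(S),\qquad \mathrm{OPT}_k=\inf_{\mathrm{rank}(B)\le k}\|A-B\|_g .$$
The set $S$ has *ratio* $\alpha$ if $\mathrm{cost}(A,S)\le\alpha\,\mathrm{OPT}_k$. For $d\ge2$, let $N_g(k,\alpha,d)$ be the least $s$ such that every matrix with $d$ columns, and any number of rows, has a set of at most $s$ columns with ratio $\alpha$.

### 1.1 Our Results

#### 1.1.1 A Zero-One Law for the Ratio

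Our first theorem needs no structural assumption on the loss.

**Theorem 1.2.** *For every loss $g$ and every $k\ge1$ there is a threshold $\alpha_g(k)\in[1,\infty]$ with the following properties.*

*(I) If $\alpha>\alpha_g(k)$, then $N_g(k,\alpha,d)=O(\log d)$, with a constant depending on $g,k,\alpha$.*

*(II) If $0<\alpha<\alpha_g(k)$, then*
$$\Big(1-\frac{\alpha}{\alpha_g(k)}\Big)d\ \le\ N_g(k,\alpha,d)\ \le\ \Big(1-\frac{\alpha}{\alpha_g(k)}+o(1)\Big)d .$$

Our main results compute this threshold. They use three definitions.

**Admissible losses.** A loss is *admissible*, with constant $K\ge1$, if $g(y)\le Kg(x)$ whenever $|y|\le2|x|$. This is equivalent to having both structural properties of [SWZ19a]. An admissible loss is positive away from $0$ and grows at most polynomially.

**Subquadratic losses.** A loss is *subquadratic* if $g(x)=f(x^2)$ with $f$ concave and nondecreasing on $[0,\infty)$. Such a loss is admissible with $K=4$.

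**Re-centering constant.** For admissible $g$, let
$$R(g)=\sup_\xi\frac{\mathbf E\,g(\xi-\mathbf E\xi)}{\mathbf E\,g(\xi)},$$
where $\xi$ ranges over nonzero random variables with finitely many values. This is the largest factor one can lose by centering data at its mean instead of at the point minimizing the loss. It was studied by Pinelis [Pin11].

**Theorem 1.3.** *Let $g$ be convex and admissible. Then $\alpha_g(k)=R(g)$ for every $k$. For $\epsilon\in(0,1]$, ratio $R(g)+\epsilon$ is reached with $(C_g/\epsilon)^{k+3}\log d$ columns, where $C_g$ depends only on $g$.*

**Theorem 1.4.** *Let $g$ be subquadratic, with $g(2x)/g(x)\to1$ as $x\to\infty$. Then $\alpha_g(k)=k+1$. For $\epsilon\in(0,1]$, ratio $k+1+\epsilon$ is reached with $(2k/\epsilon)^{O(k)}\log d$ columns.*

These two theorems cover every example tabulated in [SWZ19a].

**Table 1.** Exact thresholds. The values are derived in Appendix A.5.

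| Loss | Threshold $\alpha_g(k)$ |
|---|---|
| Huber, $\ell_1$, $\ell_1-\ell_2$, Fair | $2$ |
| Tukey, Cauchy, Geman–McClure | $k+1$ |
| Quantile, $\tau\in(0,1)$ | $1/\min(\tau,1-\tau)$ |
| $\lvert x\rvert^p$, $p>1$ | $\max_{0\le b\le1}\big(b^{p-1}+(1-b)^{p-1}\big)\big(b^{\frac1{p-1}}+(1-b)^{\frac1{p-1}}\big)^{p-1}$ |

The last entry is $1$ for $p=2$ and $(17+7\sqrt7)/27\approx1.316$ for $p=3$. The behavior at $p=2$ characterizes the squared loss, even without convexity.

**Theorem 1.5.** *Let $g$ be continuous and admissible, and let $k\ge1$. Then $\alpha_g(k)=1$ if and only if $g$ is a multiple of $x^2$.*

The lower bounds in Theorems 1.3–1.5 hold for square matrices. In Theorems 1.3 and 1.4, every fixed ratio below the threshold requires $\Omega(n)$ columns of some $n\times n$ matrix, for all large $n$. In Theorem 1.5, if $g$ is not a multiple of $x^2$, the same holds for some ratio $1+\epsilon_g>1$.

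Table 1 shows two growth rates in $k$, and admissible losses have no others.

**Theorem 1.6.** *Let $g$ be admissible with constant $K$. Put $\omega(\theta)=\sup\{g(y)/g(x):x\ne0,\ |y|\le\theta|x|\}$ and $\omega_0=\lim_{\theta\downarrow0}\omega(\theta)$. Then*
$$(k+1)\,\omega_0/K\le\alpha_g(k)\le2K^2+k\,\omega_0 .$$
*In particular, $\alpha_g(k)$ is either bounded or $\Theta(k)$.*

#### 1.1.2 The Number of Columns at the Threshold

Theorem 1.2 excludes $\alpha=\alpha_g(k)$. At that ratio, the number of columns can be neither logarithmic nor linear.

**Theorem 1.7.** *Fix $k\ge2$ and let $g(x)=|x|$. Uniformly over $\epsilon\in[0,1]$ and $d\ge2$,*
$$N_g(k,2+\epsilon,d)=\Theta_k\Big(\min\big\{\epsilon^{-(k-1)/2},\ d^{(k-1)/(k+1)}\big\}\Big).$$
*The lower bound also holds for the Huber, $\ell_1-\ell_2$ and Fair losses.*

Thus a factor $\epsilon^{-\Omega(k)}$ in Theorem 1.3 cannot be avoided. Our results concern fixed rank, and do not improve the known ratios for a budget of $\mathrm{poly}(k)\log d$ columns.

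### 1.2 Overview of the Proofs and Related Work

**One obstruction.** We call a matrix *isolated* if all its columns are within cost $c$ of one $k$-dimensional subspace, yet none can be fitted by the others within cost $\alpha c$. Arbitrarily large isolated matrices force a linear number of columns. Conversely, if their size is bounded, then a uniform sample fits most columns. This leave-one-out argument comes from [CGK+17, SWZ19a] and is also used in [MW21, WY23]. Those analyses lose at least a constant factor when they add up the rounds. We compare the fitting costs with the optimal column costs quantile by quantile, and lose only $(1+\epsilon)^2$.

**Bounding isolated matrices.** Among many columns, some have almost the same low rank part. For a convex loss, we fit such a column by the mean of its cluster, which costs a factor $R(g)$, and then make a small correction at negligible cost. For a slowly growing loss, even a tiny coefficient can transfer the full cost of an outlier. We then use one column of the cluster and $k-1$ correcting columns, which gives $k+1$. Averaging columns was used for i.i.d. symmetric noise in [SWZ19b].

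**Hard instances.** For Theorem 1.3 we use i.i.d. noise whose mean is a poor center, together with a rank-one part that forces the coefficients to sum to nearly one. Jensen's inequality then shows that no combination does appreciably better than the mean. For Theorem 1.5, where Jensen's inequality is unavailable, extra Gaussian rows force the coefficients to be spread out. The last step is Gauss's argument that the mean is always the best center only for the squared loss [Gau09].

Our other instances stack a rank-$k$ matrix on an identity matrix, a device from [SWZ17]. That paper also proves a lower bound of $2-\Theta(1/d)$ for $\ell_1$ approximations of rank $k$ inside the row span. For $\ell_0$, the upper bound $k+1$ and an $\Omega(k)$ lower bound from a stacked instance appear in [BKW17], and our lower bound in Theorem 1.4 is a robust form of that instance. Ratios for exactly $k$ columns under $\ell_p$ are studied in [DWZ+19]. The formula for $R(|x|^p)$ is taken from [Pin11]; see also [Fra90].

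## 2 Algorithm for Ratios Above the Threshold

**Definition 2.1.** A matrix $A\in\mathbb R^{n\times d}$ is *$(k,\alpha)$-isolated* if there are a decomposition $A=A^*+\Delta$ with $\mathrm{rank}(A^*)\le k$ and a number $c\ge0$ such that, for every $j$,
$$\|\Delta_j\|_g\le c\qquad\text{and}\qquad r_j([d]\setminus\{j\})=\inf_{y:\,y_j=1}\|Ay\|_g>\alpha c .$$
Let $D_g(k,\alpha)$ be the supremum of the number of columns of such a matrix. Define
$$\alpha_g(k)=\inf\{\alpha>0:D_g(k,\alpha)<\infty\}.$$

Deleting columns or decreasing $\alpha$ preserves isolation. If $g(x)>0$, then $xI_d$ is $(k,\alpha)$-isolated for every $\alpha<1$, so $\alpha_g(k)\ge1$.

Algorithm 1 uses a regression solver that returns an estimate in $[r_j(H),\ \mathrm{reg}\cdot r_j(H)]$. For existence statements we take $\mathrm{reg}=1$.

> **Algorithm 1.** Input: $A$, an integer $D\ge1$, and $\epsilon\in(0,1/2]$.
>
> 1. Set $s=\lceil10D/\epsilon\rceil$, $S=\emptyset$, $i=d$, and $u_j=\infty$ for all $j$.
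> 2. While $i\ge1$, perform *round $i$*:
>    - Let $T$ be the $\min(d,5i)$ indices with the largest $u_j$.
>    - Draw $\lceil\log_2(100d)\rceil$ independent samples $H$, each consisting of $s$ independent uniform elements of $T$.
>    - For each $H$, form $u^H$ from $u$ by replacing $u_j$, for $j\in T$, with the estimate of $r_j(H)$ if that is smaller.
>    - Keep the $H$ minimizing the $(\lfloor(1+\epsilon)i\rfloor+1)$-st largest entry of $u^H$. If there is no such entry, keep any $H$.
>    - Set $S\leftarrow S\cup H$, $u\leftarrow u^H$ and $i\leftarrow\lfloor i/(1+\epsilon)\rfloor$.
> 3. Add to $S$ an index $j$ with the largest $u_j$, set $u_j=0$, and return $S$.

There are $O(\epsilon^{-1}\log d)$ rounds. The sizes $|T|$ sum to $O(d/\epsilon)$, so the algorithm solves $O(\epsilon^{-1}d\log d)$ regression problems, each in at most $s$ variables.

**Theorem 2.2.** *If $D_g(k,\alpha)\le D$, then Algorithm 1 returns $O(D\epsilon^{-2}\log d)$ columns, which have ratio $(1+\epsilon)^2\alpha\cdot\mathrm{reg}$ with probability at least $0.99$.*

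We state the main lemmas here and prove them in Appendix A.

### 2.1 Uniform Sampling and Isolated Matrices

Fix any decomposition $A=A^*+\Delta$ with $\mathrm{rank}(A^*)\le k$, and let $c_j=\|\Delta_j\|_g$. The first lemma says that, at any one cost level, a sample misses few of the columns below that level.

**Lemma 2.3.** *Suppose $D_g(k,\alpha)\le D$. Let $c\ge0$, and let $H$ consist of $s$ independent uniform elements of $T\subseteq[d]$. Then*
$$\mathbf E\,\big|\{j\in T:c_j\le c,\ r_j(H)>\alpha c\}\big|\le\frac{D|T|}{s+1}.$$

The next two lemmas supply the value of $D$.

**Lemma 2.4.** *If $g$ is convex and admissible with constant $K$, then $R(g)\le K$, and $D_g(k,R(g)+\epsilon)\le(55K^2/\epsilon)^{k+1}$ for $\epsilon\in(0,1]$.*

**Lemma 2.5.** *If $g$ is subquadratic, then $D_g(k,k+1+\epsilon)\le(2k/\epsilon)^{O(k)}$ for $\epsilon\in(0,1]$.*

### 2.2 Analysis of the Algorithm

Number the columns so that $c_1\ge\dots\ge c_d$, and put $c_{d+1}=0$ and $\beta=\alpha\cdot\mathrm{reg}$. Each round controls one quantile of the fitting costs.

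**Lemma 2.6.** *Under the hypothesis of Theorem 2.2, with probability at least $0.99$, every round $i$ ends with*
$$\big|\{j:u_j>\beta c_{i+1}\}\big|\le(1+\epsilon)i .$$

Integrating over the quantiles gives Theorem 2.2. The upper bounds in Theorems 1.3 and 1.4 then follow by applying Lemma 2.4 or 2.5 with $\epsilon/2$, and running the algorithm with accuracy $\epsilon/(12K)$ or $\epsilon/(12(k+1))$, respectively. The matching lower bounds are in Appendix B, and Theorem 1.7 is proved in Appendix C.

## A Deferred Proofs for the Upper Bounds

### A.1 Proof of Lemma 2.3

Draw $j_0,\dots,j_s$ independently and uniformly from $T$. Call position $p$ *bad* if $c_{j_p}\le c$ and fitting $A_{j_p}$ by the columns in the other $s$ positions costs more than $\alpha c$. A repeated column is fitted at cost zero, so the bad positions hold distinct columns. These columns form a $(k,\alpha)$-isolated matrix, so there are at most $D$ of them. By symmetry, position $0$ is bad with probability at most $D/(s+1)$. Multiplying by $|T|$ gives the claim. ∎

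### A.2 Proofs of Lemma 2.6 and Theorems 2.2 and 1.2

*Proof of Lemma 2.6.* Suppose the claim held in all earlier rounds. We first check that, at the start of round $i$, every $j$ with $u_j>\beta c_{i+1}$ lies in $T$. In the first round, $T=[d]$. Otherwise, the preceding round $i'$ satisfies $i'<(1+\epsilon)(i+1)\le3i$. Since $c_{i'+1}\le c_{i+1}$, there are at most $(1+\epsilon)i'<5i$ such indices. They carry the largest entries of $u$, so they lie in $T$.

Apply Lemma 2.3 with $c=c_{i+1}$. The expectation there is at most $\epsilon i/2$, so the count is at most $\epsilon i$ with probability at least $1/2$. At most $i$ indices have $c_j>c_{i+1}$. Hence each $u^H$ satisfies the claim with probability at least $1/2$.

If any sample satisfies the claim, then so does the one kept. A round therefore fails with probability at most $1/(100d)$, and there are at most $d$ rounds. ∎

*Proof of Theorem 2.2.* The bound on $|S|$ follows from the number of rounds. Assume the event of Lemma 2.6. For $t\ge0$, let $m(t)=|\{j:c_j>t\}|$. We claim that, at termination,
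$$|\{j:u_j>\beta t\}|\le(1+\epsilon)^2m(t).\tag{1}$$

If $m(t)\ge1$, let $i$ be the smallest round index with $i\ge m(t)$. Then $\lfloor i/(1+\epsilon)\rfloor<m(t)$, so $i<(1+\epsilon)m(t)$. Also $c_{i+1}\le t$, and the entries of $u$ never increase. This gives (1).

If $m(t)=0$, consider the last round, which has $i=1$. It leaves at most one entry above $\beta t$, and Step 3 removes that entry.

Integrating (1) over $t$ gives
$$\mathrm{cost}(A,S)\le\sum_ju_j\le(1+\epsilon)^2\beta\,\|\Delta\|_g .$$
The algorithm does not depend on $A^*$, so we may let $\|\Delta\|_g$ decrease to $\mathrm{OPT}_k$. ∎

*Proof of Theorem 1.2.* Part (I) follows from Theorem 2.2, applied with a ratio strictly between $\alpha_g(k)$ and $\alpha$ and a small $\epsilon$.

For the lower bound in (II), let $\alpha<\alpha'<\alpha_g(k)$, and take a $(k,\alpha')$-isolated matrix with $d$ columns. If $S\ne[d]$ has ratio $\alpha$, then
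$$(d-|S|)\,\alpha'c<\mathrm{cost}(A,S)\le\alpha dc .$$
Hence $c>0$ and
$$|S|>(1-\alpha/\alpha')\,d.\tag{2}$$
Now let $\alpha'\uparrow\alpha_g(k)$.

The upper bound in (II) is trivial if $\alpha_g(k)=\infty$. Otherwise, take $O(\log d)$ columns with ratio $\alpha''>\alpha_g(k)$, and add the $\lceil(1-\alpha/\alpha'')d\rceil$ columns that they fit worst. At most an $\alpha/\alpha''$ fraction of the cost remains. Since $\alpha''$ can be arbitrarily close to $\alpha_g(k)$, the bound follows. ∎

### A.3 Proof of Lemma 2.4

Convexity and admissibility give
$$g(\xi-\mathbf E\xi)\le\tfrac12g(2\xi)+\tfrac12g(-2\mathbf E\xi)\le\tfrac K2\big(g(\xi)+g(\mathbf E\xi)\big),$$
so $R(g)\le K$ by Jensen's inequality. They also give
$$g(\lambda x)\le(2-\lambda)g(x)+(\lambda-1)g(2x)\le\big(1+K(\lambda-1)\big)g(x)\qquad(1\le\lambda\le2).\tag{3}$$

Let $\eta=\epsilon/(11K^2)$ and $s=\lceil1/\eta\rceil$, so that $s(1+4/\eta)^k\le(55K^2/\epsilon)^{k+1}$. Suppose $A=A^*+\Delta$ has $d\ge s(1+4/\eta)^k$ columns, with $\mathrm{rank}(A^*)\le k$ and all $\|\Delta_j\|_g\le c$. We find a column that the others fit within cost $(R(g)+\epsilon)c$.

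The symmetric convex set $P=\{A^*z:\|z\|_1\le1\}$ has dimension at most $k$. By the usual volume argument, it is covered by at most $(1+4/\eta)^k$ translates of $(\eta/2)P$. So there is a set $J$ of $s$ indices with $A_j^*-A^*_{j'}\in\eta P$ for all $j,j'\in J$.

Let $\bar A^*$ and $\bar\Delta$ be the averages of the columns of $A^*$ and $\Delta$ over $J$. Apply the definition of $R(g)$ to a uniformly random entry of each row of $\Delta_J$, and sum over the rows. This gives
$$\frac1s\sum_{j\in J}\|\Delta_j-\bar\Delta\|_g\le R(g)\,c .$$
Fix $j\in J$ with $\|\Delta_j-\bar\Delta\|_g\le R(g)c$.

Write $A_j^*-\bar A^*=A^*z$ with $\|z\|_1\le\eta$, and put $y=e_j-\mathbf 1_J/s-z$. Then $A^*y=0$ and $1-2\eta\le y_j\le1+\|z\|_1$. The vector $y/y_j$ has $j$-th coordinate $1$, and
$$A\frac y{y_j}=\lambda\cdot\frac{(\Delta_j-\bar\Delta)-\Delta z}{1+\|z\|_1},\qquad\lambda=\frac{1+\|z\|_1}{y_j}\in[1,\,1+5\eta].$$
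The fraction is a convex combination of $\Delta_j-\bar\Delta$ and vectors $\pm\Delta_l$, and each of the latter costs at most $Kc$. By (3) and convexity,
$$\|Ay/y_j\|_g\le(1+5K\eta)\big(R(g)+K\eta\big)c\le\big(R(g)+11K^2\eta\big)c=(R(g)+\epsilon)c .\qquad∎$$

### A.4 Proofs of Lemma 2.5 and the Upper Bound in Theorem 1.6

Let $A=A^*+\Delta$, with $\mathrm{rank}(A^*)\le k$ and all $\|\Delta_j\|_g\le c$. Let $B$ index a basis of maximum volume among the columns of $A^*$. Then $|B|\le k$, and by Cramer's rule $A_j^*=A_B^*v_j$ with $v_j\in[-1,1]^B$.

*Proof of Lemma 2.5.* We first reduce to the truncated squares $g_\tau(x)=\min(x^2,\tau^2)$. Piecewise linear interpolation of $f$ shows that, on any finite set, $g$ agrees with a nonnegative combination of the $g_\tau$. So a linear inequality among finitely many values of $g$ only has to be checked for each $g_\tau$.

For $w\in\mathbb R^d$, put $z_l=w_l\mathbf 1[|w_l|\le\tau]$ and $o_l=\tau^2\mathbf 1[|w_l|>\tau]$. Then $g_\tau(w_l)=z_l^2+o_l$, and for every $y$,
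$$g_\tau(\langle y,w\rangle)\le\langle y,z\rangle^2+\sum_{l:\,y_l\ne0}o_l .\tag{4}$$
Indeed, either the last sum is at least $\tau^2$, or $\langle y,w\rangle=\langle y,z\rangle$. We apply (4) with $w$ a row of $\Delta$.

Set $\eta=\epsilon/(2k+8)$, $\theta=\eta/(2k)$ and $s=\lceil2/\eta\rceil+1$. Suppose $d\ge k+s\lceil4/\theta^2\rceil^k$; this quantity is $(2k/\epsilon)^{O(k)}$. There are two cases.

*Case 1: some $j\notin B$ has $\|v_j\|_\infty\le\theta$.* This includes the case $B=\emptyset$. Fit $A_j$ by $A_Bv_j$, leaving the residual $\Delta_j-\Delta_Bv_j$. Since $\|v_j\|_2^2\le\eta$, inequality (4) and Cauchy–Schwarz bound the cost in row $w$ by $(1+\eta)\big(g(w_j)+\sum_{l\in B}g(w_l)\big)$. The total is at most $(1+\eta)(k+1)c\le(k+1+\epsilon)c$.

*Case 2: every $j\notin B$ has $\|v_j\|_\infty>\theta$.* Some cube of side $\theta^2/2$ contains $v_j$ for all $j$ in a set $J$ of $s$ indices outside $B$. There is then a coordinate $b\in B$ with $|v_{j,b}|\ge\theta/2$ for all $j\in J$. Let $B'=B\setminus\{b\}$.

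For distinct $j,j'\in J$, put $t=v_{j,b}/v_{j',b}$ and $x=v_j-tv_{j'}$. Then $|1-t|\le\theta\le\eta$, $x_b=0$ and $\|x\|_\infty\le2\theta$, so $\|x\|_2^2\le\eta$. Fitting $A_j$ by $tA_{j'}+A_Bx$ leaves the residual $\Delta_j-t\Delta_{j'}-\Delta_Bx$. Writing $z_j-tz_{j'}=(z_j-z_{j'})+(1-t)z_{j'}$, Cauchy–Schwarz gives
$$\Big(z_j-tz_{j'}-\sum_{l\in B'}x_lz_l\Big)^2\le(1+2\eta)\Big((z_j-z_{j'})^2+\eta z_{j'}^2+\sum_{l\in B'}z_l^2\Big).$$

Over ordered pairs of distinct indices in $J$, the average of $(z_j-z_{j'})^2$ is at most $\frac{2s}{s-1}\le2+\eta$ times the average of $z_j^2$. By (4), the average cost in row $w$ is therefore at most
$$(1+2\eta)\Big(\frac{2+2\eta}{s}\sum_{j\in J}g(w_j)+\sum_{l\in B'}g(w_l)\Big).$$
This holds for every $g_\tau$, and hence for $g$. Summing over the rows, some pair has cost at most $(1+2\eta)(k+1+2\eta)c\le(k+1+\epsilon)c$. ∎

*Proof of the upper bound in Theorem 1.6.* Fix $\theta\in(0,1/2)$. If $d$ is large in terms of $k$ and $\theta$, there are distinct $j,j'\notin B$ with $\|v_j-v_{j'}\|_1\le\theta$. Fit $A_j$ by $A_{j'}+A_B(v_j-v_{j'})$. In a row $w$ of $\Delta$, the residual has magnitude at most
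$$3\max\Big(|w_j|,\ |w_{j'}|,\ \theta\max_{l\in B}|w_l|\Big).$$
It therefore costs at most $K^2g(w_j)+K^2g(w_{j'})+\omega(3\theta)\sum_{l\in B}g(w_l)$. Summing over the rows gives $\alpha_g(k)\le2K^2+k\,\omega(3\theta)$. Now let $\theta\downarrow0$. ∎

### A.5 The Entries of Table 1

The Huber, $\ell_1$, $\ell_1-\ell_2$ and Fair losses are convex. They are subquadratic because they are even and $g'(x)/x$ is nonnegative and nonincreasing for $x>0$. Let $\xi'$ be an independent copy of $\xi$. Jensen's inequality and the reduction to (4) give
$$\mathbf E\,g(\xi-\mathbf E\xi)\le\mathbf E\,g(\xi-\xi')\le2\,\mathbf E\,g(\xi),$$
because the truncated variables satisfy $\mathbf E(z-z')^2\le2\mathbf Ez^2$. Conversely, let $\xi$ equal $M$ with probability $q$, and $0$ otherwise. These losses are asymptotically linear, so the ratio defining $R(g)$ tends to $2(1-q)$ as $M\to\infty$. Letting $q\to0$ gives $R(g)=2$.

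The quantile loss is $\tau x$ for $x\ge0$ and $(\tau-1)x$ for $x<0$. It satisfies
$$\mathbf E\,g(\xi-\mathbf E\xi)=\tfrac12\mathbf E|\xi-\mathbf E\xi|\le\mathbf E|\xi|\le\frac{\mathbf E\,g(\xi)}{\min(\tau,1-\tau)} .$$
The same two-valued $\xi$, with $M$ on the side of smaller slope, approaches equality as $q\to0$.

The value of $R(|x|^p)$ is given by [Pin11, Theorem 2.3], which also shows that a two-valued variable attains it.

Up to scaling, the Tukey, Cauchy and Geman–McClure losses have $f(t)=1-\max(0,1-t)^3$, $f(t)=\log(1+t)$ and $f(t)=t/(1+t)$, respectively. All three satisfy the hypotheses of Theorem 1.4.

## B Hardness

Each construction below gives isolated matrices with $d$ columns and $O(d)$ rows, for every $d$. The constant may depend on $g$, $k$ and the ratio. Padding with zero rows and columns and applying (2) gives the $\Omega(n)$ bounds for $n\times n$ matrices. Note that a $(1,\alpha)$-isolated matrix is $(k,\alpha)$-isolated for every $k$.

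### B.1 Isolated Matrices from Independent Noise

A *test function* is a continuous $h$ with $0\le h\le g$ and with finite limits at $\pm\infty$. It is bounded and uniformly continuous. For a random variable $Z$ and a vector $y$, write $Z[y]=\sum_iy_iZ_i$, where the $Z_i$ are independent copies of $Z$. Let $\kappa=g(1)/K$, so that $g(x)\ge\kappa>0$ for $|x|\ge1$.

**Lemma B.1.** *Let $g$ be continuous and admissible. Let $\xi^1,\dots,\xi^L$ be random variables with all moments finite, let $Z^l=\xi^l-\mathbf E\xi^l$, and let $h_1,\dots,h_L$ be test functions. Suppose that $a=\sum_l\mathbf E\,g(\xi^l)>0$, and that*
$$\sum_l\mathbf E\,h_l(Z^l[y])\ge b$$
*for every finite vector $y$ with a coordinate equal to $1$. Then for every $0<\alpha<b/a$ and every $d$, there is a $(1,\alpha)$-isolated matrix with $d$ columns and $O(d)$ rows.*

*Proof.* We use the following consequence of [VC71]. For every $\delta'>0$ there is a $C$ such that, given $m\ge Cd$ independent samples from any distribution on $\mathbb R^d$, with probability at least $1-\delta'$ every halfspace has empirical measure within $\delta'$ of its probability.

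Choose $\delta>0$ with $b-2L\delta>\alpha(a+L\delta)$. Let $W^l$ be an $m\times d$ matrix of independent copies of $\xi^l$, where $m=Cd$ for a large integer $C$. With positive probability, for all $l$, $j$ and $y$,
$$\|W_j^l\|_g\le m\big(\mathbf E\,g(\xi^l)+\delta\big),\qquad\|W^ly\|_g\ge m\big(\mathbf E\,h_l(\xi^l[y])-\delta\big).\tag{5}$$
For the first bound, Chebyshev's inequality and a union bound give failure probability $O(d/m)$. For the second, approximate $h_l$ uniformly by a finite linear combination of indicators of half-lines, apply the halfspace estimate, and use $g\ge h_l$.

Fix matrices satisfying (5), and put $c=m(a+L\delta)$. Choose $\theta>0$ so that $|h_l(x+t\,\mathbf E\xi^l)-h_l(x)|\le\delta$ for all $l$, all $x$ and all $|t|\le\theta$. Let $A$ consist of $W^1,\dots,W^L$ stacked on $\lfloor\alpha c/\kappa\rfloor+1$ further rows, all of whose entries are $1/\theta$. There are $O(d)$ rows in total. Let $A^*$ agree with $A$ on the added rows and be zero elsewhere. It has rank one, and every column of $A-A^*$ costs at most $c$.

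Now let $y_j=1$. If $|\sum_iy_i|\ge\theta$, the added rows alone cost at least $(\lfloor\alpha c/\kappa\rfloor+1)\kappa>\alpha c$. Otherwise, use $\xi^l[y]=Z^l[y]+(\sum_iy_i)\mathbf E\xi^l$ in (5) to get $\|Ay\|_g\ge m(b-2L\delta)>\alpha c$. ∎

### B.2 Column Subset Selection for Convex Losses

*Proof of the lower bound in Theorem 1.3.* Let $0<\alpha<R(g)$. Choose a finitely valued $\xi$ such that $Z=\xi-\mathbf E\xi$ satisfies $\mathbf E\,g(Z)>\alpha\,\mathbf E\,g(\xi)$. Since $g$ tends to infinity in both directions, $h=\min(g,M)$ is a test function for every $M>0$. By Lemma B.1 with $L=1$, it suffices to show that for every $\delta>0$ there is an $M$ such that
$$\mathbf E\,h(Z[y])\ge\mathbf E\,g(Z)-\delta\qquad\text{whenever some }y_j=1 .$$

Put $Y=Z[y]$ and $\sigma^2=\mathbf EY^2$. Then $\mathbf EY^4\le\Lambda\sigma^4$, where $\Lambda=\max\big(3,\ \mathbf EZ^4/(\mathbf EZ^2)^2\big)$. By the Paley–Zygmund inequality, $\Pr[|Y|\ge\sigma/2]\ge q:=9/(16\Lambda)$. Choose $\sigma_0$ so that $g(x)\ge\mathbf E\,g(Z)/q$ for $|x|\ge\sigma_0/2$, and require $M\ge\mathbf E\,g(Z)/q$.

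If $\sigma\ge\sigma_0$, these choices give $\mathbf E\,h(Y)\ge\mathbf E\,g(Z)$.

If $\sigma<\sigma_0$, then Hoeffding's inequality and the polynomial growth of $g$ give $\mathbf E\,g(Y)^2\le C'$, with $C'$ independent of $y$ and $M$. Therefore
$$\mathbf E\,h(Y)\ge\mathbf E\,g(Y)-C'/M\ge\mathbf E\,g(Z)-C'/M .$$
The second step is Jensen's inequality, since $\mathbf E[Y\mid Z_j]=Z_j$. Taking $M\ge C'/\delta$ completes the proof. ∎

### B.3 Column Subset Selection for Non-Quadratic Losses

The following is Gauss's argument, with a smoothing step that removes the need for differentiability.

**Claim B.2.** *Let $g$ be a continuous loss. Suppose $\mathbf E\,g(Z)\le\mathbf E\,g(Z+\mu)$ for every two-valued $Z$ with mean zero and every $\mu\in\mathbb R$. Then $g$ is a multiple of $x^2$.*

*Proof.* Let $\varphi$ be a smooth probability density supported in $[1/2,2]$, and put $\tilde g(x)=\int g(tx)\varphi(t)\,dt$. Then $\tilde g$ satisfies the same inequality, is continuous, vanishes at $0$, and is smooth elsewhere.

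For $u,v>0$, let $Z$ have mean zero and take the values $u$ and $-v$. The derivative of $\mathbf E\,\tilde g(Z+\mu)$ vanishes at $\mu=0$, so $v\tilde g'(u)+u\tilde g'(-v)=0$. Thus $\tilde g'(x)/x$ is constant on $x\ne0$, and $\tilde g(x)=\tilde g(1)x^2$. Letting $\varphi$ concentrate at $1$ gives $g(x)=g(1)x^2$. ∎

*Proof of Theorem 1.5.* For multiples of $x^2$, Theorem 1.3 gives threshold $1$. For any other $g$, Claim B.2 provides a two-valued $Z$ with mean zero and numbers $\mu,b$ such that
$$a:=\mathbf E\,g(Z+\mu)<b<\mathbf E\,g(Z).$$

For $q\ge1$, let $\chi_q:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-q,q]$, and equal to $0$ outside $[-q-1,q+1]$. Then $h_q=\kappa+(g-\kappa)\chi_q$ is a test function. It equals $g$ on $[-q,q]$ and is at least $\kappa$ for $|x|\ge1$.

Fix $q$ with $|Z|\le q$. By Chebyshev's inequality and uniform continuity, there is a $\rho>0$ such that
$$\mathbf E\,h_q(Z[y])\ge b\qquad\text{whenever some }y_j=1\text{ and }\|y\|_2^2\le1+\rho^2 .\tag{6}$$

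We use Gaussian rows to penalize all other $y$. Let $G$ be a standard Gaussian, and put $\gamma(\sigma)=\min(\kappa,\mathbf E\,g(\sigma G))$. This function is continuous, vanishes at $0$, and tends to $\kappa$ as $\sigma\to\infty$. Let $\sigma_0>0$ be the largest solution of $\gamma(\sigma)=\kappa/2$. Then
$$\lambda:=\inf\big\{\gamma(\sigma)-\kappa/2:\ \sigma\ge\sigma_0\sqrt{1+\rho^2}\big\}>0 .$$
Let $L=\lceil b/\lambda\rceil$. Every $y$ with a coordinate equal to $1$ satisfies
$$\mathbf E\,h_q(Z[y])+L\,\gamma(\sigma_0\|y\|_2)\ge b+L\kappa/2 .\tag{7}$$
If $\|y\|_2^2\le1+\rho^2$, this follows from (6) and $\|y\|_2\ge1$. Otherwise, it follows from the choice of $L$.

Next, for any $\delta>0$ there is a $q'$ with $\mathbf E\,h_{q'}(\sigma G)\ge\gamma(\sigma)-\delta$ for all $\sigma\ge0$. For large $\sigma$ this holds for every $q'$, since the left side is at least $\kappa\Pr[|\sigma G|\ge1]$. On a bounded range of $\sigma$ it holds for large $q'$, since $g$ has polynomial growth.

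Apply Lemma B.1 to $Z+\mu$ with test function $h_q$, together with $L$ copies of $\sigma_0G$ with test function $h_{q'}$. Since $G[y]$ is distributed as $\|y\|_2G$, inequality (7) gives
$$\alpha_g(k)\ge\frac{b+L\kappa/2-L\delta}{a+L\kappa/2}.$$
This exceeds $1$ for small $\delta$. ∎

### B.4 Column Subset Selection for Slowly Growing Losses

*Proof of the lower bounds in Theorems 1.4 and 1.6.* We may assume $d\ge k$. Let $V\in\mathbb R^{k\times d}$ be a Vandermonde matrix with distinct nodes. Let $\sigma>0$ be the least singular value among its $k\times k$ submatrices. Choose $\theta\in(0,1)$ with $\sigma-\theta\sqrt d\,\|V\|_{\mathrm{op}}\ge\theta\sqrt k$. Let $E$ consist of $k+1$ copies of $V$ stacked on $I_d$.

We claim that if $y_j=1$, then $Ey$ has at least $k+1$ entries of magnitude at least $\theta$. This is clear if $y$ itself has $k+1$ such entries. Otherwise, all such entries of $y$, including $y_j$, lie in a set $Q$ of size $k$. Then
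$$\|Vy\|_2\ge\sigma\|y_Q\|_2-\theta\sqrt d\,\|V\|_{\mathrm{op}}\ge\theta\sqrt k .$$
So $Vy$ has an entry of magnitude at least $\theta$, and this entry occurs $k+1$ times in $Ey$.

For a scalar $M\ne0$, take $A=ME$, and let $A^*$ be $A$ with the identity block set to zero. Then $c=g(M)$, and fitting any column by the others costs at least
$$(k+1)\inf_{|x|\ge\theta|M|}g(x).$$

In Theorem 1.4 the infimum is $g(\theta M)$, and $g(\theta M)/g(M)\to1$ as $M\to\infty$. Hence $\alpha_g(k)\ge k+1$.

In Theorem 1.6 the infimum is at least $g(x')/K$ for every $|x'|\le\theta|M|$. Optimizing over $M$ and $x'$, and using $\omega(\theta)\ge\omega_0$, gives $\alpha_g(k)\ge(k+1)\omega_0/K$. ∎

## C Proof of Theorem 1.7

All constants in this section may depend on $k$.

### C.1 Upper Bound

We use the kernel theorem [AHV04, Cha06]: for $\eta\in(0,1/2]$, every finite $P\subset\mathbb R^k$ has a subset of size $O(\eta^{-(k-1)/2})$ whose width in every direction is at least $1-\eta$ times that of $P$.

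Fix $A=A^*+\Delta$ with $\mathrm{rank}(A^*)\le k$, and fix numbers $c_j>\|\Delta_j\|_1$. Following [CGK+17], normalize by the errors and put $p_j=A_j^*/c_j$. Apply the kernel theorem to $\{\pm p_j\}$, and let $S$ be the set of indices used. Comparing support functions gives
$$(1-\eta)\,\mathrm{conv}\{\pm p_j:j\in[d]\}\subseteq\mathrm{conv}\{\pm p_i:i\in S\}.$$
So $p_j=\sum_{i\in S}x_ip_i$ for some $x$ with $\|x\|_1\le1+2\eta$. Fitting $A_j$ by $\sum_{i\in S}x_i(c_j/c_i)A_i$ costs at most $(2+2\eta)c_j$.

There are finitely many possible sets $S$, so we may let $\sum_jc_j\downarrow\mathrm{OPT}_k$. We obtain $O(\eta^{-(k-1)/2})$ columns with ratio $2+2\eta$. For $\epsilon>0$, taking $\eta=\epsilon/2$ gives the first bound.

Adding the $\lceil\eta d\rceil$ worst-fitted columns lowers the ratio to $(2+2\eta)(1-\eta)\le2$. Taking $\eta=\frac12d^{-2/(k+1)}$ gives the second bound. ∎

### C.2 Lower Bound

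Choose unit vectors $v_1,\dots,v_d\in\mathbb R^k$ with $\|v_i\pm v_j\|_2=\Omega(d^{-1/(k-1)})$ for $i\ne j$. By a volume argument, there is a constant $C$ such that, for every $i$ and every $\rho>0$, at most $Cd\rho^{k-1}$ indices $j\ne i$ have $v_j$ within distance $\rho$ of $\pm v_i$. Let $V$ have columns $v_j$, and let $A$ be $2V$ stacked on $I_d$. Then $\mathrm{OPT}_k\le d$.

Let $s=N_g(k,2+\epsilon,d)$. We have $s\ge1$, and we may assume $s\le d/2$. There is a set $S$ of exactly $s$ columns whose $\ell_1$ cost satisfies
$$\mathrm{cost}(A,S)\le(2+\epsilon)d .\tag{8}$$

For $j\notin S$, let $\rho_j$ be the distance from $v_j$ to $\{\pm v_i:i\in S\}$, and put
$$q=\max_{i\in S}|\langle v_i,v_j\rangle|=1-\rho_j^2/2\in[0,1].$$
For any $x$ we have $\|v_j-V_Sx\|_1\ge\langle v_j,v_j-V_Sx\rangle\ge1-q\|x\|_1$. Therefore
$$\begin{aligned}\|A_j-A_Sx\|_1&=1+\|x\|_1+2\|v_j-V_Sx\|_1\\&\ge1+\|x\|_1+(2-q)(1-q\|x\|_1)\\&=3-q+(1-q)^2\|x\|_1\ \ge\ 2+\rho_j^2/2 .\end{aligned}$$

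Take $\rho=(4Cs)^{-1/(k-1)}$. At most $d/4$ unselected indices have $\rho_j\le\rho$, so at least $d/4$ have $\rho_j>\rho$. Hence $\mathrm{cost}(A,S)\ge2(d-s)+d\rho^2/8$. Comparing with (8) gives
$$s^{-2/(k-1)}=O(\epsilon+s/d),$$
and so $s=\Omega\big(\min\{\epsilon^{-(k-1)/2},\ d^{(k-1)/(k+1)}\}\big)$.

Finally, let $g$ be the Huber, $\ell_1-\ell_2$ or Fair loss, so that $g(x)/|x|\to g_\infty>0$ as $|x|\to\infty$. For each $\delta>0$ there is a $C_\delta$ with $g(x)\ge(1-\delta)g_\infty|x|-C_\delta$ for all $x$. Let $s=N_g(k,2+\epsilon,d)$. Along some sequence $M\to\infty$, a single set $S$ of $s$ columns fits $MA$ with $g$-cost at most $(2+\epsilon)d\,g(M)$. Divide by $g_\infty M$, let $M\to\infty$, and then let $\delta\to0$. This shows that $S$ satisfies (8), so the same bound on $s$ follows. ∎
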